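# What the Optimal Cache Measures in Repeat Consumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anderson, Kumar, Tomkins, and Vassilvitskii measure recency by running the optimal offline cache on a consumption log and on a shuffled copy. We ask what this statistic knows beyond the histogram of gaps between repeats. The histogram determines the hit rate of an ideal elastic cache of average size $k$, and we find the order of the number of extra slots a fixed-size cache needs to match it. In the stationary recency model, with a fixed rate of new items and weights of order $i^{-\alpha}$ for $1<\alpha<2$, it needs $\Theta(k^{\alpha/(2+\alpha)})$ extra slots. For independent draws, which describe long shuffled logs, it needs $\Theta(k^{1/3}\log k)$, under a regularity condition that includes Zipf laws with exponent above one. Both results follow from an exact formula that expresses the optimal hit count through a chain of springs in a random potential.

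**Categories and Subject Descriptors:** G.3 [Mathematics of Computing]: Probability and Statistics

**Keywords:** Repeat consumption; offline caching; copying process; directed polymers

## 1. INTRODUCTION

A listener who plays the same few songs all week could get by with a very small music player. One whose favorites come back only after months would need a large one. This suggests measuring habits in units of memory, and Anderson et al. [1] do so. They run Belady's clairvoyant cache [3] on a user's history and compare its hit ratio with that on a random permutation of the history. They then propose a recency model, in which each repeat is copied from $i$ steps back with weight $w(i)$. They do not analyze the statistic on the model, or on the permuted baseline.

A simpler summary of a log is the histogram of *gaps* between successive consumptions of an item. It determines the performance of an elastic cache, whose size is limited only on average: such a cache does best by keeping an item exactly when its next gap is short. A cache of fixed size must also cope with the times at which many short gaps overlap. We call the number of extra slots it needs its *overhead*. The overhead is the information in the cache curve that the histogram does not supply.

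The occupancy of an elastic cache of average size $k$ fluctuates by about $\sqrt k$, so one might expect an overhead of that order. In the two settings below it is polynomially smaller, and its order distinguishes copying from popularity.

**The recency model.** For power-law weights with exponent $\alpha\in(1,2)$ and a fixed rate of new items, the overhead has order $k^{\alpha/(2+\alpha)}$. The exponents fitted to consumption data in [1] lie between $1.01$ and $1.95$. An exponential cutoff is allowed if it lies beyond the gaps being cached.

**The shuffled baseline.** For independent draws from a sufficiently regular distribution, the overhead has order $k^{1/3}\log k$. A Zipf law with exponent $1/(2-\alpha)$ produces gaps with the same power-law exponent as the recency model, yet its overhead is polynomially smaller.

**The cache curves.** We also obtain the leading term of both curves for power-law inputs. On independent Zipf draws with exponent $z>1$, a large optimal cache misses $\Gamma(2-1/z)^z<1$ times as often as a cache holding the most popular items. An advantage of this kind on permuted data is read in [1] as a sign of temporally local preferences. Our formula shows that clairvoyance alone produces one.

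## 2. RELATED WORK

**Copying models.** Later analyses of the recency model concern item lifetimes [4] and limiting frequencies [9]. Hammond and Sheffield [13] obtain fractional Brownian motion from power-law copying without new items. Jin and Bestavros [15] distinguish popularity from temporal correlation as sources of short gaps in web traces.

**Offline caching.** The elastic cache is the VMIN policy of Prieve and Fabry [20]; see also [11]. Knuth [16] analyzes optimal caching of uniformly random requests. Berger, Beckmann, and Harchol-Balter [5] use the interval program from which we start, and evaluate an average-size bound on traces. Recent work on stochastic requests bounds the offline optimum in order to analyze online policies [8, 17]. To our knowledge, the order of the difference between the fixed-size and elastic optima was not known, even for independent requests. Our Zipf constant is an offline counterpart of Jelenković's constant for LRU [14].

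**Reusable resources.** Losses below $\sqrt k$ are known in admission control. Stock-dependent online pricing can lose $\tilde\Theta(k^{1/3})$ against the fluid bound [2], and a bounded offline loss occurs in an overloaded loss network [7]. In those models the marginal customers are selected by value. Our marginal gaps all have nearly the same length, which couples congested times one such length apart.

**Curves in random potentials.** Otto, Palmieri, and Wagner [19] show that an elastic curve in a Brownian potential has logarithmic energy per unit length. They build on Leighton and Shor [18] and Ding and Wirth [12], and Dembin, Elboim, and Peled [10] treat fractional potentials. We borrow the decomposition by scales in Lemma 5 and the greedy construction in Lemma 12 from this line of work. Our contribution is the reduction from caching and the estimates for the dependent, non-Gaussian potentials and random springs that it produces.

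## 3. MODELS AND RESULTS

### 3.1 Description of the models

**Recency model.** Fix $\epsilon\in(0,1)$ and weights with $\sum_{i\ge1}w(i)=1$, and put $\nu(i)=(1-\epsilon)w(i)$. Let $(\xi_t)_{t\in\mathbb Z}$ be independent, with $\Pr[\xi_t=0]=\epsilon$ and $\Pr[\xi_t=i]=\nu(i)$. The item $x_t$ is new if $\xi_t=0$, and equals $x_{t-\xi_t}$ otherwise. This is the stationary form of the model in [1].

**Shuffled model.** The $x_t$ are independent, with $\Pr[x_t=i]=p_i$.

### 3.2 The cache statistic

A *gap* is an interval $[a,b)$ whose endpoints are successive consumptions of one item. It lies *between* $s$ and $t$ if $s<a<b\le t$. A hit at time $b$ requires keeping the item throughout the gap. So let $\mathrm{OPT}_n(K)$ be the largest number of gaps between $0$ and $n$ that can be chosen with no point covered more than $K$ times. By superadditivity, the hit rate
$$h(K)=\lim_n \frac{\mathbb E\,\mathrm{OPT}_n(K)}n=\sup_n \frac{\mathbb E\,\mathrm{OPT}_n(K)}n$$
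exists. Forcing every requested item into the cache costs at most one slot, which does not affect our results.

If the item frequencies of a growing log converge to a distribution $p$, the expected hit rate on a random permutation of it converges to that of the shuffled model. Indeed, each stretch of fixed length converges to independent draws, and cutting the log loses at most $K$ hits per cut.

Let $g(\ell)$ be the probability that a gap of length $\ell$ ends at time $0$. Fix an integer $L$. Call a gap *short* if its length is at most $L$, and *long* otherwise. Keeping exactly the short gaps gives hit rate and average size
$$\eta_L=\sum_{\ell\le L}g(\ell),\qquad k_L=\sum_{\ell\le L}\ell g(\ell).$$
The *overhead* is
$$\Delta_L=\min\{K:h(K)\ge\eta_L\}-k_L.$$

### 3.3 Main results

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. They depend only on the fixed parameters of the statement, and $L$ is sufficiently large in terms of those parameters.

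**THEOREM 1.** *Fix $\epsilon\in(0,1)$, $\alpha\in(1,2)$, and $B\ge1$. In the recency model, suppose that $w(i)\le Bi^{-\alpha}$ for all $i$ and $w(i)\ge i^{-\alpha}/B$ for $i\le2L$. Then*
$$\Delta_L\asymp k_L^{\alpha/(2+\alpha)}.$$

This includes $w(i)\propto(i+\gamma)^{-\alpha}e^{-\beta i}$ with fixed $\gamma\ge0$ and $0\le\beta\le1/L$.

**THEOREM 2.** *Fix $B\ge1$. In the shuffled model, suppose that $k_L\ge L^{1/B}$ and $\sum_{i:\,p_iL\le B}(p_iL)^2\ge k_L/B$. Then*
$$\Delta_L\asymp k_L^{1/3}\log k_L.$$

The second condition says that a constant share of the cache goes to items that are not almost always present. Both conditions hold, for a suitable $B$, when $p_i\asymp i^{-z}$ with $z>1$.

**COROLLARY 3.** *As $K\to\infty$, the following hold.*

*(a) In the recency model with positive weights $w(i)\sim c_*i^{-\alpha}$ and $1<\alpha<2$, the normalized hit ratio satisfies*
$$1-\frac{h(K)}{1-\epsilon}\sim\frac{c_*}{\alpha-1}\left(\frac{(1-\epsilon)c_*}{(2-\alpha)K}\right)^{\frac{\alpha-1}{2-\alpha}}.$$

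*(b) In the shuffled model with $p_i\sim c_*i^{-z}$ and $z>1$,*
$$1-h(K)\sim\Gamma(2-1/z)^z\sum_{i>K}p_i.$$

## 4. CHECKPOINTS AND SPRINGS

In this section, consumptions occur either at the integers or at the points of a rate-one Poisson process. The law of the gaps is invariant under integer shifts.

### 4.1 An exact formula

Let $N(t)$ count the short gaps containing $t$. Put $k=\mathbb EN(0)$, and let $\eta$ be the rate of short gaps. For $s\le t$ define
$$Q(s,t)=\#\{\text{short gaps containing }s\text{ and }t\}+\#\{\text{long gaps between }s\text{ and }t\}.$$
The first term vanishes when $t-s\ge L$, and the second when $t-s\le L$. Thus $Q$ acts as a spring of rest length $L$. Write $q(d)=\mathbb EQ(0,d)$. Let $R_n$ count the short gaps between $0$ and $n$, so that $n\eta-k\le\mathbb ER_n\le n\eta$.

**LEMMA 4.** *For $n\ge L$,*
$$\mathrm{OPT}_n(K)=R_n+\min\Big[\sum_{j=1}^{r-1}\big(K-N(t_j)\big)+\sum_{j=0}^{r-1}Q(t_j,t_{j+1})\Big],\tag{1}$$
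*where the minimum is over all $r\ge1$ and all checkpoints $0=t_0<\dots<t_r=n$.*

**PROOF.** The incidence matrix of points and intervals is totally unimodular. Linear programming duality therefore gives
$$\mathrm{OPT}_n(K)=\min_{S\subset(0,n)}\big[K|S|+\#\{\text{gaps between }0\text{ and }n\text{ that avoid }S\}\big].$$
For $S=\{t_1,\dots,t_{r-1}\}$, we check that the count equals $R_n-\sum N+\sum Q$, with sums as in (1).

A gap between $0$ and $n$ that avoids $S$ contributes $1$, through $R_n$ if short and through $Q$ if long. Other long gaps contribute nothing. A short gap between $0$ and $n$ that contains $i\ge1$ points of $S$ contributes $1-i+(i-1)=0$. A short gap that contains $0$ or $n$, and $i$ points of $S$, contributes $-i+i=0$. □

### 4.2 Three properties

For integers $u$ and $0\le d\le L$, call the variables
$$N(u+d)-N(u),\qquad Q(u,u+L-d),\qquad Q(u,u+L+d)$$
and their negatives *probes* of position $u$ and width $d$. In particular, $N(u)=Q(u,u)$ is a probe of width $L$. A finite family of probes is *sparse* if at most $20$ of them have positions in any interval of length $L$.

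Fix $H\in(0,1/2]$. Put $\sigma^2(d)=k(d/L)^{2H}$ and $M=\log^3L$. We will verify the following for a slight modification of each model.

- **(P0)** $L^c\le k\le L$.
- **(P1)** For integers $0\le d\le L/2$, we have $q(L\pm d)\le Ck(d/L)^2$. If $d\ge2$, then also $q(L\pm d)\ge ck(d/L)^2$.
- **(P2)** If $F$ is the sum of a sparse family of probes of widths $d_j$, then for $|\theta|\le1/M$,
$$\log\mathbb Ee^{\theta(F-\mathbb EF)}\le C\theta^2\sum_j\sigma^2(d_j).$$

Moving a checkpoint by $d$ can gain about $\sigma(d)$, and costs about $k(d/L)^2$. These balance at $d=y_*$, where both equal $\delta$:
$$y_*=Lk^{-1/(4-2H)},\qquad\delta=k^{(1-H)/(2-H)}.$$
Set $\Lambda=\delta$ if $H<1/2$, and $\Lambda=\delta\log k$ if $H=1/2$. For each model we will prove
$$h(K)\ge\eta+\Lambda/L\quad\text{for }K\ge k+C\Lambda,\tag{2}$$
$$h(K)\le\eta-c\Lambda/L\quad\text{for }K\le k+c\Lambda.\tag{3}$$
These give overhead $\Theta(\Lambda)$, even after $h$ and $\eta$ are changed by $O(1/L)$ and $k$ by $O(1)$.

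We use two elementary facts. First, suppose that $\log\mathbb Ee^{\theta F_\omega}\le\theta^2v_\omega$ for some $\theta>0$, and that the *code lengths* $z_\omega$ satisfy $\sum_\omega e^{-z_\omega}\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-z}$,
$$F_\omega\le\theta v_\omega+(z_\omega+z)/\theta\quad\text{for all }\omega.\tag{4}$$
Second, if $\mathbb EF=0$, $\mathbb EF^2\ge cs^2$, and $\mathbb Ee^{\pm F/s}\le C$, then
$$\mathbb EF_+\ge cs\quad\text{and}\quad\Pr[F\ge cs]\ge c.\tag{5}$$
This follows from $\mathbb EF^4\le Cs^4$ by the Hölder and Paley–Zygmund inequalities.

### 4.3 The upper bound on the overhead

Assume (P0)–(P2). Take $n=L^2$, and use (4) with $z=10\log L$. Let $y\asymp y_*$ be a power of two, and choose $m=2^J$ with $L/2<my\le L$. Then $ck^{1/4}\le m\le Ck^{1/3}$. By (P0), both $m$ and $\delta$ exceed every fixed power of $\log L$.

The *score* of a sequence $t_0,\dots,t_r$ is
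$$\sum_{j<r}\big[N(t_j)-k-Q(t_j,t_{j+1})\big].$$
A step is *good* if $|t_{j+1}-t_j-L|\le L/4$, and *bad* otherwise. A *chain* is a sequence of integers $t_0,\dots,t_m$ in $[0,n]$ with only good steps.

**LEMMA 5.** *With probability at least $1-L^{-9}$, every chain has score at most $C\Lambda m$.*

**PROOF.** Define the energy of a chain by $\mathcal E=\sum_j(t_{j+1}-t_j-L)^2/y^2$.

*The springs.* Put $\hat t_j=y\lfloor t_j/y\rfloor$ and $d_j=\hat t_{j+1}-\hat t_j-L$. From the definition of $Q$,
$$Q(t_j,t_{j+1})\ge\begin{cases}Q(\hat t_j+y,\hat t_{j+1})&\text{if }d_j\ge2y,\\ Q(\hat t_j,\hat t_{j+1}+y)&\text{if }d_j\le-2y,\\0&\text{otherwise.}\end{cases}$$
The probes on the right form a sparse family. By (P1), their sum has mean at least $c\delta\mathcal E-C\delta m$.

Since $2H\le1$, their values of $\sigma^2$ sum to at most $C\delta^2\sum_j(1+|d_j|/y)$. Each $d_j/y$ lies in a fixed translate of $\mathbb Z$, so $\hat t$ admits code length $\log(n+1)+\sum_j(3+|d_j|/y)$. Moreover, $\sum_j|d_j|/y\le m+\sqrt{m\mathcal E}$. Apply (4), with $\theta=1/\delta$, to the negative of the centered sum. For all chains this gives
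$$\sum_jQ(t_j,t_{j+1})\ge c\delta\mathcal E-C\delta(m+\sqrt{m\mathcal E})\ge c'\delta\mathcal E-C'\delta m.\tag{6}$$

*Approximating a chain.* For integers $-\log_2y\le l\le J$, put $y_l=2^ly$ and $b_l=\max(1,2^l)$. Define $\pi_l(j)=y_l\lfloor t_j/y_l\rfloor$ when $b_l$ divides $j$, and interpolate linearly between these nodes. The finest approximation is $t$ itself. Every step of every $\pi_l$ is within $L/4+y$ of $L$. For $l<J$ put
$$D_l=m+\frac1{y_l}\sum_{j=0}^m|\pi_l(j)-\pi_{l+1}(j)|.$$

For $l<0$ we have $D_l\le Cm$. For $l\ge0$, let $P_l$ be the same interpolation without rounding. Let $y^2\mathcal E_l$ be the sum of the squared increments of $P_l-P_{l+1}$. The increments of $P_l$ are dyadic block averages of those of $t$, so orthogonality gives $\sum_l\mathcal E_l\le\mathcal E$. Since $P_l-P_{l+1}$ vanishes at multiples of $2^{l+1}$, its $\ell^1$ norm is at most $2^{l+1}y\sqrt{m\mathcal E_l}$. Also $|\pi_l-P_l|\le y_l$. Hence
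$$D_l\le C(m+\sqrt{m\mathcal E_l}).\tag{7}$$

*Counting approximations.* There are at most $(n+1)^2$ choices of $\pi_J$. Given $\pi_{l+1}$, the function $f=(\pi_l-\pi_{l+1})/y_l$ is determined by its $m/b_l+1$ node values, each in a fixed translate of $\mathbb Z$. Linearity between nodes gives $\sum_j|f(j)|\ge cb_l\sum_{\text{nodes}}|f|$. Thus $\sum_{\pi_l}e^{-CD_l/b_l}\le1$, and $(\pi_J,\dots,\pi_l)$ admits code length
$$z_l=C\log L+C\sum_{i=l}^{J-1}D_i/b_i.$$

*The potential.* Write $G(\pi)=\sum_{j<m}(N(\lfloor\pi(j)\rfloor)-k)$ and $\mu_l=2^{Hl}/\sqrt{b_l}\le1$. The difference $G(\pi_l)-G(\pi_{l+1})$ is a centered sum of a sparse family of probes. Here a term whose two arguments are more than $L$ apart is treated as two probes of width $L$. As $\sigma^2(d)\le\sigma^2(y_l)(1+d/y_l)$, the values of $\sigma^2$ sum to at most $C\delta^2\mu_l^2b_lD_l$. So (4), with $1/\theta=\delta\mu_lb_l+M$, gives
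$$G(\pi_l)-G(\pi_{l+1})\le C\delta\mu_lD_l+C(\delta\mu_lb_l+M)z_l.$$
For $G(\pi_J)$, the values of $\sigma^2$ sum to $mk\asymp(\delta\mu_Jm)^2$. Hence (4) also gives $G(\pi_J)\le C\delta\mu_Jm\log L$.

Sum over the $O(\log L)$ levels. Because $\mu_lb_l$ grows geometrically in $l$,
$$G(t)\le C\delta\mu_Jm\log L+C\delta\sum_l\mu_lD_l+CM\log^2L\,(m+\sqrt{m\mathcal E}).$$
For $l\ge0$ we have $\mu_l=2^{-(1/2-H)l}$. Therefore $\delta\mu_J\log L$ and $\delta\sum_l\mu_l$ are both at most $C\Lambda$. By (7) and Cauchy–Schwarz,
$$G(t)\le C\Lambda m+C\sqrt{\Lambda m\cdot\delta\mathcal E}.$$
Subtracting (6) leaves at most $C\Lambda m$. We used (4) only $O(\log L)$ times, which gives the stated probability. □

**LEMMA 6.** *Properties (P0)–(P2) imply (2).*

**PROOF.** Let $d_0=\lfloor L/4\rfloor$. With probability at least $1-L^{-8}$, the conclusion of Lemma 5 holds, and so do the following for all integers $u\in[0,n]$:

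- the interval $[u,u+1]$ contains at most $M$ consumptions;
- $N(u)\le k+C\sqrt k\log L$;
- $Q(u,u+L\pm d_0)\ge ck$.

The last two follow from (P1), (P2), and (4) with $\theta=k^{-1/2}$. We work on this event.

Take any checkpoints $0=t_0<\dots<t_r=n$ and round them down to integers, allowing repeats. The score changes by at most $CMr\le\Lambda r$.

A bad step $(s,t)$ satisfies $Q(s,t)\ge ck(1+(t-s)/L)$. If the step is too short, compare it with $Q(s,s+L-d_0)$. If it is too long, pack disjoint intervals of length $L+d_0$ into it.

Cut each maximal run of good steps into chains and a remainder of fewer than $m$ steps. Group each bad step with the remainder preceding it. The terms $N-k$ in a group total at most $Cm\sqrt k\log L=o(k)$, which the spring of the bad step absorbs. The final remainder contributes at most $k$. If the bad steps have total length $n'$, the score is therefore at most
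$$C_1\Lambda r+k-ckn'/L.$$

Take $K=\lceil k+(C_1+4)\Lambda\rceil\le2k$. The bracket in (1) is at least $(K-k)r-K$ minus the score. Since $n-n'\le2Lr$ and $\Lambda=o(k)$, it is at least $2\Lambda n/L-3k$.

By Cauchy–Schwarz, the exceptional event contributes $O(1)$ to $\mathbb ER_n$. Hence
$$h(K)\ge\frac{n\eta+2\Lambda L-4k-O(1)}n\ge\eta+\frac\Lambda L.$$
Larger $K$ follow by monotonicity. □

## 5. THE RECENCY MODEL

Assume the hypotheses of Theorem 1, and set $H=1-\alpha/2$. Then $\Lambda=k^{\alpha/(2+\alpha)}$. The edges $(t-\xi_t,t)$ with $\xi_t>0$ form a forest whose trees are the items. Write $A(t)$ for the tree containing $t$.

**LEMMA 7.** *(i) $\Pr[|A(t)|>r\mid\xi_t]\le Ce^{-cr}$.*

*(ii) $\Pr[\operatorname{diam}A(0)>r]\to0$ as $r\to\infty$, uniformly over the allowed weights.*

*(iii) $g(\ell)\asymp\ell^{-\alpha}$ for $\ell\le2L$. If $w(i)\sim c_*i^{-\alpha}$, then $g(\ell)\sim\nu(\ell)$.*

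**PROOF.** (i) Let $T$ consist of $0$ and its descendants. Given the past, a time $t\ge1$ joins $T$ with probability $Y_t=\sum_{s\in T,\,s<t}\nu(t-s)$. Thus
$$\mathbb E\exp\Big(\zeta|T\cap[1,n]|-(e^\zeta-1)\sum_{t=1}^nY_t\Big)\le1,\qquad\sum_{t=1}^nY_t\le(1-\epsilon)|T\cap[0,n]|.$$
Taking $\zeta=-\log(1-\epsilon)>\epsilon$ gives $\mathbb Ee^{(\zeta-\epsilon)|T|}\le e^\zeta$. Every tree has a root almost surely, so stationarity gives $\Pr[|A(0)|=r]=\epsilon r\Pr[|T|=r]$. This proves the unconditional bound.

Given $\xi_t=i$, the tree $A(t)$ is the union of the trees of $t$ and $t-i$ in the forest with $\xi_t$ reset to $0$. That forest is independent of $\xi_t$ and is a subforest of the original one. The conditional bound follows.

(ii) By stationarity and (i), the expected number of edges of $A(0)$ longer than $r$ is $\mathbb E[|A(0)|;\xi_0>r]\le Cr^{1-\alpha}$. The diameter is at most the size times the longest edge.

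(iii) Conditioning on the times before $\ell$ gives
$$g(\ell)=\mathbb E\Big[\mathbf 1\{A(0)\cap(0,\ell)=\emptyset\}\sum_{s\in A(0),\,s\le0}\nu(\ell-s)\Big].$$
This is at most $B\ell^{-\alpha}\mathbb E|A(0)|$. It is at least $\nu(\ell)\Pr[\max A(0)=0]=\epsilon\nu(\ell)$, since first and last consumptions have the same rate. If $w(i)\sim c_*i^{-\alpha}$, dominated convergence gives $g(\ell)/\nu(\ell)\to\mathbb E[|A(0)|;\max A(0)=0]$, which equals $1$ by stationarity. □

Put $M_0=\log^2L$, and discard the gaps of all items consumed more than $M_0$ times. By (i), this changes $h$, $\eta$, $k$, and each $g(\ell)$ by at most $L^{-9}$. It therefore suffices to prove (2) and (3) for the remaining gaps.

By (iii), $k\asymp L^{2-\alpha}$ and $\sigma^2(d)\asymp d^{2-\alpha}$. In particular (P0) holds. Counting the possible positions of a gap gives
$$q(d)=\sum_{d<\ell\le L}(\ell-d)g(\ell)+\sum_{L<\ell<d}(d-\ell)g(\ell),\tag{8}$$
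so (iii) also gives (P1).

For (P2) we use two published inequalities.

- **Exponential Efron–Stein** [6, Theorem 2]. Let $F$ be a function of finitely many independent variables $\xi$. Let $F^{(t)}$ be its value after $\xi_t$ is resampled, and put $V=\sum_t\mathbb E[(F-F^{(t)})^2\mid\xi]$. Then $\mathbb Ee^{\theta(F-\mathbb EF)}\le\mathbb Ee^{2\theta^2V}$.
- **Van den Berg–Kesten–Reimer** [21]. In a finite product space, the probability that several events hold with disjoint sets of witnessing coordinates is at most the product of their probabilities.

The first extends to bounded functions of $(\xi_t)_{t\in\mathbb Z}$: condition on the coordinates outside $[-n,n]$, and note that the conditional mean tends to $\mathbb EF$ by the zero–one law. We use the second only with finite trees as witnesses. For this, restrict to trees in $[-n,n]$, merge the values of each $\xi_t$ that point outside this interval, and let $n\to\infty$.

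**LEMMA 8.** *Property (P2) holds.*

**PROOF.** Give the probe $Q(u,u+L-d)$ the window $(u-d,u]$, and give the other two types the window $(u,u+d]$. A set *straddles* a window if it has points both inside and outside it. An item contributes $0$ or $\pm1$ to a probe, and contributes $0$ unless it straddles the window.

Let $\chi(A)$ count the windows of the family that $A$ straddles. Sparsity gives $\chi(A)\le C|A|$. Because large items were discarded, the contribution of $A$ to $F$ has absolute value at most $\bar\chi(A)=\min(\chi(A),CM_0)$. Put
$$Z=\sum_{s<t}\nu(t-s)\chi(\{s,t\})=2\sum_j\sum_i\min(i,d_j)\nu(i)\le C\sum_j\sigma^2(d_j).$$

Resampling $\xi_t$ detaches the subtree of $t$, and possibly attaches it to a new parent $s$. If the joined set straddles a window, then so does one of its two parts or the pair $\{s,t\}$. Hence
$$|F-F^{(t)}|\le C\big(\bar\chi(A(t))+\bar\chi(A(s))+\chi(\{s,t\})\big),$$
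with the last two terms omitted if there is no new parent. Squaring, averaging over $s$, and summing over $t$ gives
$$V\le CZ+C\sum_A|A|\,\bar\chi(A)^2.$$
Therefore
$$\mathbb Ee^{2\theta^2V}\le e^{C\theta^2Z}\,\mathbb E\prod_{A:\chi(A)>0}\big(1+\phi(|A|)\big),\qquad\phi(r)=e^{C\theta^2r\min(r,M_0)^2}-1.$$
For $|\theta|\le1/M$ we have $\phi(r)\le C\theta^2r^3e^{Cr/\log^2L}$. So $\mathbb E[\phi(|A(t)|)\mid\xi_t]\le C\theta^2$ by Lemma 7(i).

Call $t$ *crossing* if $\{t-\xi_t,t\}$ straddles a window. Each item with $\chi(A)>0$ is connected, so it contains a crossing time. The product above is thus at most $\sum_U\prod_{t\in U}\phi(|A(t)|)$, summed over finite sets $U$ of crossing times that lie in distinct items.

For such times, the events $\{t\text{ is crossing},\ |A(t)|\ge r_t\}$ have disjoint witnesses, namely the coordinates in their own trees. The increasing function $\phi$ is a nonnegative combination of indicators of the form $\mathbf 1\{r\ge r_t\}$. Reimer's inequality now bounds the expected product by
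$$\exp\Big(\sum_t\mathbb E\big[\phi(|A(t)|);\ t\text{ is crossing}\big]\Big)\le e^{C\theta^2Z}.$$
The exponential Efron–Stein inequality completes the proof. □

**LEMMA 9.** *For all sufficiently large integers $d\le L/2$, $\operatorname{Var}(N(d)-N(0))\ge c\sigma^2(d)$.*

**PROOF.** Let $F=N(d)-N(0)$. Fix $t\in(d/4,3d/4)$ and $i\in[d,2d]$, and set $\xi_t=0$. By Lemma 7, with probability at least $0.9$ the trees of $t$ and $t-i$ both have diameter below $d/4$ and size at most $M_0/2$. They then lie in $(0,d)$ and $(-\infty,0)$, respectively.

On this event, changing $\xi_t$ to $i$ adds one short gap, which contains $0$ but not $d$. So $F$ decreases by one. On the complementary event, $F$ changes by at most three. Hence
$$\mathbb E[F\mid\xi_t=i]-\mathbb E[F\mid\xi_t=0]\le-1/2.$$
It follows that $\operatorname{Var}(\mathbb E[F\mid\xi_t])\ge\frac\epsilon4\Pr[d\le\xi_t\le2d]\ge cd^{1-\alpha}$. By independence, $\operatorname{Var}F$ is at least the sum of these variances over $t$, which is at least $cd^{2-\alpha}$. □

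**PROOF OF THEOREM 1.** Lemmas 6 and 8 give (2). For (3), put $d=\lfloor\kappa y_*\rfloor$ for a small constant $\kappa$. In (1) take $n=rL$. For $0<j<r$, let $t_j$ be whichever of $jL$ and $jL+d$ has the larger value of $N$.

By Lemma 9, (P2), and (5), $\mathbb EN(t_j)\ge k+c\kappa^H\delta$. A step of length $L$ has $Q=0$, so each spring has mean at most $q(L-d)+q(L+d)\le C\kappa^2\delta$. Letting $r\to\infty$ gives
$$h(K)\le\eta+\frac{K-k-(c\kappa^H-C\kappa^2)\delta}L.$$
For small $\kappa$ this is (3). □

## 6. THE SHUFFLED MODEL

Assume the hypotheses of Theorem 2, and set $H=1/2$. Then $\sigma^2(d)=kd/L$, $\delta=k^{1/3}$, and $\Lambda=k^{1/3}\log k$.

Move the consumptions, in order, to the points of a rate-one Poisson process. The items become independent Poisson processes of rates $p_i$. The hit rate $h$ is unchanged, because OPT depends only on the order and appending a consumption changes it by at most one. The gap density becomes $\tilde g(\ell)=\sum_ip_i^2e^{-p_i\ell}$. In the formulas
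$$1-\eta_L=\sum_ip_i(1-p_i)^L,\qquad k_L=\sum_i\big[1-(1+p_iL)(1-p_i)^L\big],\tag{9}$$
the factor $(1-p_i)^L$ becomes $e^{-p_iL}$. Since $0\le e^{-pL}-(1-p)^L\le Lp^2e^{-pL}$, this changes $\eta$ by $O(1/L)$ and $k$ by $O(1)$. It therefore suffices to prove (2) and (3) in Poisson time.

Property (P0) follows from the first hypothesis. The inequality $1-(1+x)e^{-x}\ge cx^2e^{-x/2}$ gives $\tilde g(L/2)\le Ck/L^2$. The second hypothesis gives $\tilde g(2L)\ge ck/L^2$. As $\tilde g$ is decreasing, the integral form of (8) yields (P1).

**LEMMA 10.** *Property (P2) holds.*

**PROOF.** Let $f_{ij}\in\{0,\pm1\}$ be the contribution of item $i$ to probe $j$. We first show that
$$\sum_i\Pr[f_{ij}\ne0]\le Ckd_j/L.\tag{10}$$
For an increment of $N$, a nonzero contribution requires a consumption in $(u_j,u_j+d_j]$ that separates a short gap from a long one. For item $i$, these occur at rate $2p_ie^{-p_iL}(1-e^{-p_iL})$. The total rate is at most $2L\tilde g(L)\le Ck/L$.

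For a spring, the left side of (10) is $q(L\pm d_j)$. The integral form of (8) gives $q(L+d)\le\tilde g(L)d^2/2$ and $q(L-d)\le kd/L$. This proves (10).

The variable $f_{ij}$ depends only on item $i$ during $[u_j-L,u_j+2L]$. Split the family into a bounded number of classes, within each of which these intervals are disjoint. In each class the $f_{ij}$ are independent and bounded, so (10) gives (P2) for that class. Hölder's inequality combines the classes. □

**LEMMA 11.** *There is $c_0>0$ such that, if the integers $u_j$ are at least $L/2$ apart and $0\le d_j\le c_0L$, then*
$$\operatorname{Var}\sum_j\big(N(u_j+d_j)-N(u_j)\big)\ge c\sum_j\sigma^2(d_j).$$

**PROOF.** Consider an item with $p_iL\le B$. Its contributions $f_{ij}$ have mean zero. We have $f_{ij}=1$ if the item is absent from $(u_j-L,u_j]$ and present in both $(u_j,u_j+d_j]$ and $(u_j+d_j,u_j+L]$. Hence $\mathbb Ef_{ij}^2\ge cp_i^2Ld_j$.

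For $j\ne j'$, the product $f_{ij}f_{ij'}$ vanishes unless the item occurs in two disjoint windows. So $|\mathbb Ef_{ij}f_{ij'}|\le p_i^2d_jd_{j'}\le c_0p_i^2Ld_j$. For each $j$, only boundedly many of these covariances are nonzero. For small $c_0$, therefore, $\operatorname{Var}\sum_jf_{ij}\ge cp_i^2L\sum_jd_j$. Sum over the independent items and use the second hypothesis of Theorem 2. □

Moving checkpoints one at a time would gain only $k^{1/3}$ per checkpoint. The logarithm comes from moving them in blocks of many sizes.

**LEMMA 12.** *Inequality (3) holds.*

**PROOF.** Let $\kappa\in(0,1)$ be a small constant and $\lambda\ge20$ a large even constant. Put $d=\lfloor\kappa y_*\rfloor$, and let $I$ be the largest integer with $\lambda^Id\le c_0L$. Then $I\asymp\log k$ and $Id\le L/2$. Let $r$ be a multiple of $\lambda^I$, and put $n=rL$. We will let $r\to\infty$ with $L$ fixed.

Start from $t_j=jL$, and run rounds $l=I,I-1,\dots,1$. In round $l$, divide the indices into blocks of length $\lambda^l$. In each block, add the tent
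$$\tau(j)=d\cdot\operatorname{dist}(j,\lambda^l\mathbb Z)$$
to the checkpoints if doing so increases $\sum_jN(t_j)$. The endpoints stay fixed, and every step stays within $Id$ of $L$.

*The gain.* Fix a deterministic sequence that could be present at the start of round $l$. In one block, the tent heights sum to $d\lambda^{2l}/4$, so their values of $\sigma^2$ sum to order $\kappa\delta^2\lambda^{2l}$. By Lemmas 10 and 11 and (5), the block gains at least $c\sqrt\kappa\,\delta\lambda^l$ with probability at least $c$. These constants do not depend on $\lambda$ or $\kappa$.

The even-numbered blocks are independent. Hence the round gains at least $c\sqrt\kappa\,\delta r$, except with probability $e^{-cr/\lambda^l}$. At most $2^{2r/\lambda^{l+1}}$ sequences can be present at the start of the round. For large $\lambda$, a union bound therefore covers the sequence actually reached.

Initially, $\sum_{0<j<r}(N(jL)-k)=o(r)$ in probability. Thus, with probability tending to one, the final sequence satisfies
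$$\sum_{0<j<r}(N(t_j)-k)\ge c\sqrt\kappa\,\delta rI.$$

*The cost.* The increments of distinct tents are orthogonal, because each smaller block lies in one half of any larger block that contains it. Writing $e_j=t_{j+1}-t_j-L$, every possible final sequence therefore has
$$\sum_je_j^2\le rId^2,\qquad\sum_j|e_j|\le r\sqrt I\,d.$$
For a fixed such sequence, the springs have total mean at most $C\kappa^2\delta rI$, by (P1). Their values of $\sigma^2$ sum to at most $\delta^2r\sqrt I$. There are at most $2^r$ possible final sequences. By (4) with $\theta=1/\delta$ and $z=r$, with probability tending to one,
$$\sum_jQ(t_j,t_{j+1})\le C\delta r(\kappa^2I+\sqrt I).$$

For small $\kappa$ and large $L$, the gain exceeds the cost by at least $c\Lambda r$. By (1), with probability tending to one,
$$\mathrm{OPT}_n(K)\le R_n+(r-1)(K-k)-c\Lambda r.$$
The variables $\mathrm{OPT}_n(K)/n$ are uniformly integrable, since $\mathrm{OPT}_n(K)$ is at most the number of consumptions in $(0,n]$. Hence $h(K)\le\eta+(K-k-c\Lambda)/L$, which gives (3). □

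**PROOF OF THEOREM 2.** Lemmas 6 and 10 give (2), and Lemma 12 gives (3). □

**PROOF OF COROLLARY 3.** Let $K_L=k_L+\Delta_L$. Theorems 1 and 2 give $K_L\sim k_L$. If $K_L\le K<K_{L+1}$, then $\eta_L\le h(K)<\eta_{L+1}$.

In case (a), $\sum_\ell g(\ell)=1-\epsilon$, and Lemma 7(iii) gives
$$k_L\sim\frac{(1-\epsilon)c_*}{2-\alpha}L^{2-\alpha},\qquad1-\frac{\eta_L}{1-\epsilon}\sim\frac{c_*}{\alpha-1}L^{1-\alpha}.$$
In case (b), comparing the sums in (9) with integrals gives
$$k_L\sim\Gamma(2-1/z)(c_*L)^{1/z},\qquad1-\eta_L\sim\frac{\Gamma(1-1/z)}{zL}(c_*L)^{1/z},$$
while $\sum_{i>K}p_i\sim c_*K^{1-z}/(z-1)$. Eliminating $L$ proves both statements. □

## 7. CONCLUSIONS

Under the hypotheses of Theorems 1 and 2, the gap histogram gives the cache size needed for a given hit rate to leading order. The next term reflects how the repeats were generated. It has order $k^{\alpha/(2+\alpha)}$ for power-law copying with $1<\alpha<2$, and order $k^{1/3}\log k$ for independent draws.

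These results are asymptotic, and we have not tested whether the difference is visible at the cache sizes used in [1]. We leave open the leading constants of the overhead, the exponents $\alpha\ge2$, and the hybrid model, in which items also differ in quality.
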